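\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,float,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Query-Complexity Thresholds for\\ Distributionally Robust Risk Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

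\begin{abstract}
We study how many loss and gradient queries are needed to compute a worst-case risk to accuracy $\eps$ when finitely many observations are perturbed within a fixed $k$-dimensional support. The losses are Lipschitz and have Hessians bounded by $L$. Under a matrix moment budget, the spectra of the budget and of the nominal gradients define $k$ explicit critical curvatures. Below the first, the method of Zhu, Wu, and Xie converges linearly. When $L$ lies strictly between the $j$th and the next, we give an algorithm that uses $O(\eps^{-j/2}\log^4(1/\eps))$ queries. The exponent $j/2$ is optimal, even for randomized algorithms, if there are more than $k$ observations and the Lipschitz bound is large enough. Under a Wasserstein budget and the same provisos, the exponent jumps directly from $0$ to $k/2$ at the sufficient radius found by those authors. Without a Lipschitz bound, no deterministic algorithm with finitely many queries can certify an upper bound below their curvature-corrected value on any instance.
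\end{abstract}

\section{Introduction}\label{sec:intro}

Distributionally robust optimization (DRO) scores a decision by its largest expected loss over an ambiguity set around a nominal distribution. Even for a fixed decision, computing this score requires a search over perturbations, and the loss is rarely concave in the perturbation.

Zhu, Wu, and Xie \cite{zwx} study this problem for matrix-valued inputs with perturbations $UCV^\top$, where the orthonormal factors $U$ and $V$ are common to all observations. Identify the core $C$ with a vector in $\R^k$. Let the nominal distribution have $N$ atoms of masses $p_i>0$, and let $f_i(c)$ be the loss at atom $i$ under the perturbation $c$. A \emph{response} $q=(q_i)_{i=1}^N$ assigns to each atom a probability law on $\R^k$ with finite second moment. Its expected loss and second moment are
\[
 J(q):=\sum_ip_i\,\E_{C\sim q_i}f_i(C),\qquad
 M(q):=\sum_ip_i\,\E_{C\sim q_i}[CC^\top].
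\]
The worst-case risks under a moment budget $B\succ0$ and a Wasserstein budget $\rho>0$ are
\begin{equation}\label{eq:risks}
 R^{\rm M}:=\sup_{M(q)\preceq B}J(q),\qquad
 R^{\rm W}:=\sup_{\tr M(q)\le\rho^2}J(q).
\end{equation}

For losses with Hessians bounded by $L$, the method of \cite{zwx} subtracts a quadratic to make the problem concave and returns an interval that contains the risk. The interval shrinks to a point at a linear rate if the optimal multiplier exceeds the quadratic correction. Otherwise its width can remain positive. Write
\[
 G:=\sum_ip_i\,\nabla f_i(0)\nabla f_i(0)^\top
\]
for the second moment of the nominal gradients. Under the Wasserstein budget, the multiplier condition is shown in \cite{zwx} to hold when $\rho<\sqrt{\tr G}/(2L)$. No such a priori condition is given there for the moment budget.

This leaves two questions. First, for which budgets does knowledge of the nominal gradients guarantee linear convergence? Second, what can any algorithm achieve for larger budgets? The isotropic case illustrates the answers.

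\begin{example}[Isotropic budgets]\label{ex:isotropic}
Let $B=\sigma^2I_k$ and $N>k$. Consider losses with Hessians bounded by $L$, with $G\succeq\gamma^2I_k\succ0$, and with a fixed, sufficiently large Lipschitz bound. Put
\[
 x:=\frac{L\sigma}{\gamma},\qquad
 x_j:=\frac1{1+\sqrt{k/j}}\quad(1\le j\le k),\qquad x_{k+1}:=\infty.
\]
For $x<x_1$, the risk $R^{\rm M}$ can be computed to accuracy $\eps$ with $O(\log(1/\eps))$ queries. For $x_j<x<x_{j+1}$, the optimal number of queries is $\eps^{-j/2}$ up to logarithmic factors. With $k=16$, as in the experiments of \cite{zwx}, the exponent becomes $1/2$ just after $x=1/5$, becomes $2$ just after $x=1/3$, and reaches $8$ just after $x=1/2$.

The Wasserstein budget $\rho^2=k\sigma^2$ defines a larger ambiguity set, yet its risk takes only $O(\log(1/\eps))$ queries throughout $x<1/2$.
\end{example}

Our contributions are as follows. All complexity bounds count queries to the losses, not arithmetic operations.

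\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Optimality of the corrected certificate.}
Suppose that the only global information on the losses is the Hessian bound. Then, on every instance, no deterministic algorithm with finitely many queries certifies an upper bound below the corrected value of \cite{zwx} (Theorem~\ref{thm:certificate}). For this reason the remaining complexity results assume a Lipschitz bound as well.

\item \emph{Critical curvatures and lower bounds.}
For an arbitrary moment budget, we define thresholds $L_1\le\dots\le L_k$ from the spectra of $B$ and $G$. If $L<L_1$, the method of \cite{zwx} converges linearly (Corollary~\ref{cor:apriori}). If $L>L_j$, $N>k$, and the Lipschitz bound is large enough, every randomized algorithm needs order $(N-k)\eps^{-j/2}$ queries (Theorem~\ref{thm:moment-lower}). Under the Wasserstein budget, with $N\ge2$ and a large enough Lipschitz bound, order $\eps^{-k/2}$ queries are needed as soon as the radius exceeds that of \cite{zwx} (Theorem~\ref{thm:w-lower}).

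\item \emph{Worst-case generation with the optimal exponent.}
For Lipschitz losses with $L<L_{j+1}$, we repeatedly replace the curvature correction by a shrunken copy of the current multiplier. Every subproblem is then concave along all but $j$ directions. The method returns a feasible response and a risk interval of width $\eps$ after $O(\eps^{-j/2}\log^4(1/\eps))$ queries (Theorem~\ref{thm:upper}). Together with the lower bounds, this determines the exponent away from the thresholds (Corollary~\ref{cor:exponents}).
\end{itemize}

\subsection{Related work}

\emph{Tractable risk evaluation.}
Moment and Wasserstein worst-case risks admit convex reformulations when the loss is a maximum of finitely many concave functions \cite{delage,mohajerin}. For general smooth losses, Sinha, Namkoong, and Duchi \cite{sinha} use a transport penalty large enough to make the inner problem concave. Blanchet, Murthy, and Zhang \cite{blanchet} obtain fast schemes for affine decision rules and small radii. The radius $\sqrt{\tr G}/(2L)$ has the same form as the one in Polyak's convexity principle for images of small balls \cite{polyak}. The closest work is \cite{zwx}, from which we take the model, the corrected problem, and its interpretation as a dual with restricted multipliers. Here we treat budgets for which the optimally penalized loss need not be concave, and we bound the number of directions in which concavity can fail.

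\emph{Query lower bounds.}
Global optimization of a function with bounded second derivatives in dimension $k$ takes order $\eps^{-k/2}$ queries. The classical proof hides a bump in one of many disjoint balls \cite{ny,novak}, and we use the same device. A recent curse-of-dimensionality result for finding stationary points under spectral bounds on the Hessian is given in \cite{su}. In our setting, the main task is to find the largest dimension in which a hidden bump can affect the risk, given the budget and the nominal gradients.

\emph{Optimization with few nonconvex directions.}
Vavasis \cite{vavasis} approximates quadratic programs with $j$ negative eigenvalues by solving order $\eps^{-j/2}$ convex programs on a grid. Our pricing step follows this idea. Restricting each multiplier to a region determined by the previous one is in the spirit of the boxstep method \cite{boxstep}, and recovering a primal solution from cutting planes follows \cite{nor}. In our problem the nonconcave subspace is not part of the input, because it depends on the unknown multiplier. The algorithm has to keep its dimension at most $j$ at every multiplier that it visits.

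\subsection{Organization}
Section~\ref{sec:model} describes the query model and proves that the corrected certificate is optimal. Sections~\ref{sec:moment} and~\ref{sec:wasserstein} give the thresholds and lower bounds for the two budgets. Section~\ref{sec:generation} gives the matching algorithm.

\subsection{Notation}
Vector norms are Euclidean, $\|\cdot\|_{\rm op}$ is the operator norm, and $\preceq$ is the Loewner order. A collection $T=(T_i)_{i=1}^N$ of vectors is identified with the response made of the point masses at the $T_i$. In particular, $0$ is the response that perturbs nothing. We write $R$ for either risk in \eqref{eq:risks}, and $R(f)$ to display the family $f=(f_i)_{i=1}^N$. Every $A\succeq0$ is the second moment of a finitely supported law on the sphere of radius $\sqrt{\tr A}$: choose an eigendirection with probability proportional to its eigenvalue.

\section{Queries and Risk Certificates}\label{sec:model}

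We work in the core coordinates, so $B$ is the induced core budget of \cite[Lemma~2.1]{zwx}. Every family of losses on $\R^k$ arises in the matrix model, by composition with $Z\mapsto U^\top ZV$. Throughout, $L>0$ and each $f_i$ is twice continuously differentiable with
\begin{equation}\label{eq:smooth}
 \|\nabla^2f_i(c)\|_{\rm op}\le L\qquad\text{for all }c.
\end{equation}
Where stated, we also assume
\begin{equation}\label{eq:lipschitz}
 \|\nabla f_i(c)\|\le K\qquad\text{for all }c.
\end{equation}
An algorithm knows the masses, the budget, and the parameters of the loss class. A \emph{query} $(i,c)$ returns $f_i(c)$ and $\nabla f_i(c)$. Our lower bounds remain valid for any local oracle, that is, any oracle giving the same answer for two losses that agree near $c$.

The two budgets can be described together. Under the moment budget, let $\cC$ be the positive semidefinite cone. Under the Wasserstein budget, let $\cC:=\{\lambda I_k:\lambda\ge0\}$ and $B:=(\rho^2/k)I_k$. In both cases let $\sigma_1^2\ge\dots\ge\sigma_k^2$ be the eigenvalues of $B$, with $\sigma_a>0$, and put $b:=\tr B$. A response $q$ is feasible exactly when $\tr[\Lambda(B-M(q))]\ge0$ for all $\Lambda\in\cC$.

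For $\Lambda\in\cC$, define the priced losses, the Lagrangian, and the dual function by
\begin{gather*}
 \psi_{i,\Lambda}(c):=f_i(c)-c^\top\Lambda c,\qquad
 \cL(q,\Lambda):=J(q)+\tr[\Lambda(B-M(q))],\\
 \cD(\Lambda):=\sup_q\cL(q,\Lambda)=\tr(\Lambda B)+\sum_ip_i\sup_c\psi_{i,\Lambda}(c),
\end{gather*}
where the first supremum is over all responses. Weak duality gives $R\le\cD(\Lambda)$. The priced response error is
\begin{equation}\label{eq:error}
 e(q,\Lambda):=\cD(\Lambda)-\cL(q,\Lambda)
 =\sum_ip_i\,\E_{C\sim q_i}\Bigl[\sup_c\psi_{i,\Lambda}(c)-\psi_{i,\Lambda}(C)\Bigr].
\end{equation}

\subsection{Optimality of the curvature correction}

With the correction $\frac L2I_k$, the corrected value of \cite{zwx} is
\[
 \Phi^\star(f):=\max\bigl\{\cL(T,\tfrac L2I_k):T\text{ deterministic and feasible}\bigr\}.
\]
It satisfies $R(f)\le\Phi^\star(f)$ \cite[Proposition~5.1]{zwx}. The projected gradient method of that paper makes $N$ queries per iteration and reports intervals that contain $R(f)$ and whose upper ends converge to $\Phi^\star(f)$ \cite[Theorem~5.3]{zwx}. The following theorem shows that \eqref{eq:smooth} alone supports no better upper end.

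\begin{theorem}[Instance optimality of the corrected value]\label{thm:certificate}
Fix either budget, a family $f$ satisfying \eqref{eq:smooth}, and $r>0$. There is a family $\tilde f$ satisfying \eqref{eq:smooth} such that $\tilde f_i(c)=f_i(c)$ for all $i$ and $\|c\|\le r$, and
\[
 R(\tilde f)\ge\Phi^\star(f).
\]
Consequently, suppose that a deterministic algorithm stops on $f$ after finitely many queries, and that its output is a valid upper bound on the risk for every family satisfying \eqref{eq:smooth} with the same nominal gradients. Then its output on $f$ is at least $\Phi^\star(f)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Fix $i$ and put $u(c):=\frac L2\|c\|^2-f_i(c)$, so that $0\preceq\nabla^2u\preceq2LI_k$. Choose $m>0$ with $\|\nabla u\|\le m$ on the ball of radius $r$. The functions
\[
 w(x):=m\|x\|+\tfrac23\|x\|^{3/2},\qquad w^*(y):=\tfrac13(\|y\|-m)_+^3
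\]
are convex conjugates, and $w^*$ is twice continuously differentiable. Define the convex function
\[
 \tilde u(x):=\min_z\{u(z)+w(x-z)\}.
\]
The objective is strictly convex and coercive. Its unique minimizer $z=z(x)$ is characterized by $\nabla u(z)\in\partial w(x-z)$, or equivalently by
\[
 x=z+\nabla w^*(\nabla u(z)).
\]
The right-hand side is therefore a bijection of $\R^k$ in the variable $z$. It is continuously differentiable, with Jacobian $I_k+WA$, where $W:=\nabla^2w^*(\nabla u(z))\succeq0$ and $A:=\nabla^2u(z)\succeq0$. This Jacobian is invertible, so $z(\cdot)$ is continuously differentiable.

Since $\tilde u(x+h)-\tilde u(x)\le u(z+h)-u(z)$ for all $h$, the only subgradient of $\tilde u$ at $x$ is $\nabla u(z(x))$. Hence $\tilde u$ is twice continuously differentiable, and
\[
 \nabla^2\tilde u(x)=A(I_k+WA)^{-1}
 =A^{1/2}(I_k+A^{1/2}WA^{1/2})^{-1}A^{1/2}
\]
lies between $0$ and $A$. Thus $\tilde f_i(c):=\frac L2\|c\|^2-\tilde u(c)$ satisfies \eqref{eq:smooth}. For $\|x\|\le r$ we have $z(x)=x$, so $\tilde f_i(x)=f_i(x)$. The choices $z=x$ and $z=0$ in the minimum give, for all $c$,
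\begin{equation}\label{eq:extension}
 \tilde f_i(c)\ge f_i(c),\qquad
 \tilde f_i(c)\ge f_i(0)+\tfrac L2\|c\|^2-w(c).
\end{equation}

Let $T$ attain $\Phi^\star(f)$. Choose a finitely supported random vector $\zeta$ with $\E[\zeta\zeta^\top]=B-M(T)$ under the moment budget, and with $\E\|\zeta\|^2=b-\tr M(T)$ under the Wasserstein budget. With probability $\pi\in(0,1)$, replace $T_1$ by $\zeta/\sqrt{p_1\pi}$. The resulting response is feasible. By \eqref{eq:extension}, its expected loss under $\tilde f$ is at least
\[
 \sum_ip_if_i(T_i)+\tfrac L2\E\|\zeta\|^2-O(\pi^{1/4})
 =\Phi^\star(f)-O(\pi^{1/4}).
\]
Letting $\pi\downarrow0$ proves the first claim. For the second, take $r$ larger than the norm of every point queried on $f$. The algorithm then has the same output on $f$ and on $\tilde f$.
\end{proof}

\section{Moment Budgets}\label{sec:moment}

Fix numbers $0\le\gamma_1\le\dots\le\gamma_k$, and suppose that
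\begin{equation}\label{eq:gradients}
 \text{the $a$th smallest eigenvalue of $G$ is at least $\gamma_a^2$},\qquad a=1,\dots,k.
\end{equation}
For a given family, the best such numbers can be found from $N$ queries at the origin. Let $\mathcal F^{\rm M}$ be the class of families satisfying \eqref{eq:smooth}, \eqref{eq:lipschitz}, and \eqref{eq:gradients}.

For $1\le j\le k$ and $t\ge0$, put
\[
 F_j(t):=\Bigl(\sum_{a=1}^j(\gamma_{j+1-a}-t\sigma_a)_+^2\Bigr)^{1/2}.
\]
This function is continuous and nonincreasing in $t$. We define the $j$th \emph{critical curvature} $L_j$ as the unique nonnegative solution of
\begin{equation}\label{eq:critical}
 F_j(L_j)=L_j\sqrt{b}.
\end{equation}
Since $F_j\le F_{j+1}$, we have $L_1\le\dots\le L_k$. We set $L_{k+1}:=\infty$. In particular,
\[
 L_1=\frac{\gamma_1}{\sigma_1+\sqrt{\tr B}},
\]
and in Example~\ref{ex:isotropic} we have $L_j=\gamma x_j/\sigma$.

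The next lemma explains these thresholds. A multiplier that nearly supports a feasible response cannot have many small eigenvalues. In each such direction the perturbation must cancel most of the nominal gradient, and the total cancellation in mean square is at most $L^2b$.

\begin{lemma}[Small eigenvalues of a multiplier]\label{lem:spectrum}
Assume \eqref{eq:smooth} and \eqref{eq:gradients}. Let $1\le m\le k$ and $L<t\le L_m$. Suppose that $M(q)\preceq B$, $\Lambda\succeq0$, and
\[
 e(q,\Lambda)<\frac{(t-L)^2\,b}{4t}.
\]
Then $2\Lambda$ has at most $m-1$ eigenvalues in $[0,t]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spectrum}]
Suppose otherwise, and let $V\in\R^{k\times m}$ consist of orthonormal eigenvectors of $2\Lambda$ with eigenvalues at most $t$. Draw $i$ with probability $p_i$, draw $C\sim q_i$, and set
\[
 X:=V^\top\nabla f_i(0),\qquad Y:=2V^\top\Lambda C.
\]
Write $s_a(X)$ for the square root of the $a$th largest eigenvalue of $\E[XX^\top]$, and likewise for other random vectors. Eigenvalue interlacing for $V^\top GV$ gives $s_a(X)\ge\gamma_{m+1-a}$. The vector $Y$ is the image of $V^\top C$ under a matrix of norm at most $t$, and $M(q)\preceq B$. Hence $s_a(Y)\le t\,s_a(V^\top C)\le t\sigma_a$.

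Mirsky's inequality \cite{mirsky} states that the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Apply it to the coefficient matrices of $X$ and $Y$ in an orthonormal basis of the span of their coordinates in $L^2$. This gives
\begin{equation}\label{eq:mirsky}
 (\E\|X-Y\|^2)^{1/2}\ge F_m(t)\ge t\sqrt b,
\end{equation}
where the last step uses $t\le L_m$.

On the other hand,
\[
 X-Y=V^\top\bigl(\nabla f_i(0)-\nabla f_i(C)\bigr)+V^\top\nabla\psi_{i,\Lambda}(C).
\]
By \eqref{eq:smooth}, the first term has root mean square at most $L\sqrt b$. Along the range of $V$, the Hessian of $\psi_{i,\Lambda}$ is bounded below by $-(L+t)\ge-2t$. A gradient step within this range therefore shows that
\[
 \sup_{c'}\psi_{i,\Lambda}(c')-\psi_{i,\Lambda}(c)
 \ge\frac{\|V^\top\nabla\psi_{i,\Lambda}(c)\|^2}{4t}.
\]
By \eqref{eq:error}, the second term has root mean square at most $\sqrt{4t\,e(q,\Lambda)}<(t-L)\sqrt b$. Minkowski's inequality now contradicts \eqref{eq:mirsky}.
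\end{proof}

The case $m=1$ gives an a priori condition for the method of \cite{zwx}.

\begin{corollary}[A priori multiplier margin]\label{cor:apriori}
Assume \eqref{eq:smooth}, \eqref{eq:gradients}, and $L<L_1$. Run the projected gradient method of \cite{zwx} with correction $\frac L2I_k$ and stepsize $1/(2L\sigma_1^2)$. The width of its $n$th interval is $O(\vartheta^n)$, where
\[
 \vartheta:=\Bigl(1+\frac{(L_1-L)\sigma_k^2}{4L\sigma_1^2}\Bigr)^{-1}<1.
\]
The implied constant is uniform over $\mathcal F^{\rm M}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:apriori}]
By \cite[Proposition~5.1]{zwx}, a maximizer $T^\star$ of the corrected problem has a multiplier $\Lambda^\star\succeq\frac L2I_k$ with $\nabla f_i(T_i^\star)=2\Lambda^\star T_i^\star$ for all $i$. The priced losses are concave, so $e(T^\star,\Lambda^\star)=0$. Lemma~\ref{lem:spectrum} with $m=1$ and $t=L_1$ gives $2\Lambda^\star\succ L_1I_k$. Hence
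\[
 \nu:=\lambda_{\min}\bigl(B^{1/2}(\Lambda^\star-\tfrac L2I_k)B^{1/2}\bigr)
 \ge\tfrac12(L_1-L)\sigma_k^2>0.
\]
By \cite[Corollary~5.4]{zwx}, for $\nu>0$ and a stepsize $\eta\le1/(2L\sigma_1^2)$, the width is at most a constant times $(1+\eta\nu)^{-n}$. That constant is bounded in terms of $B$, $L$, and the gradient of the corrected objective at $T^\star$, which \eqref{eq:lipschitz} bounds uniformly.
\end{proof}

We now show that crossing the $j$th threshold forces a global search in $j$ dimensions.

\begin{theorem}[Lower bound under moment budgets]\label{thm:moment-lower}
Let $N>k$ and $1\le j\le k$, and let $\delta\in(0,1)$ satisfy $(1-\delta)^2L\ge L_j$. There is a finite $K_0$, independent of $\eps$, such that the following holds for all $K\ge K_0$ and $0<\eps\le\delta^2L\sigma_j^2/144$. Consider a randomized algorithm for one of the following tasks, succeeding with probability at least $2/3$ on every family in $\mathcal F^{\rm M}$:
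\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item estimating $R^{\rm M}$ to within $\eps$;
\item returning a feasible response $q$ with $J(q)\ge R^{\rm M}-\eps$.
\end{enumerate}
On some family in $\mathcal F^{\rm M}$, its expected number of queries is at least
\[
 (N-k)\left[\frac13\Bigl(\frac{\delta^2L\sigma_j^2}{144\,\eps}\Bigr)^{j/2}-3\right].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:moment-lower}]
The first $k$ atoms will supply the nominal gradients and leave part of the budget unused in $j$ directions. The other atoms will be indifferent to where this remainder is spent, unless one of them carries a hidden bump.

\emph{Responses and gradients.}
Rotate so that $B=\diag(\sigma_1^2,\dots,\sigma_k^2)$. Let $P$ be the projector onto the first $j$ coordinates, and put $B_j:=PBP$. Set
\[
 \mu:=(1-\delta)L,\qquad t:=\mu\sqrt{1-\delta}\ge L_j,\qquad
 \mu':=\max\{\mu,\gamma_k/\sigma_k\},
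\]
and define the diagonal matrices
\[
 \Sigma:=(B-\delta B_j)^{1/2},\qquad
 2\Lambda^\circ:=\mu P+\mu'(I_k-P),\qquad
 \Xi:=\diag(\xi_1,\dots,\xi_j,0,\dots,0),
\]
where $\xi_a:=(\gamma_{j+1-a}-t\sigma_a)_+$. Since $t\ge L_j$,
\[
 \tr\Xi^2=F_j(t)^2\le t^2b=\mu^2(1-\delta)b\le\mu^2\tr\Sigma^2.
\]
Every symmetric matrix has constant diagonal in some orthonormal basis. Indeed, its quadratic form equals the mean eigenvalue at some unit vector, and one continues by induction on the orthogonal complement. Applying this to $\mu^2\Sigma^2-\Xi^2$ gives an orthonormal basis $o_1,\dots,o_k$ with $\|\Xi o_i\|\le\mu\|\Sigma o_i\|$ for all $i$. For $i\le k$, put
\[
 T_i:=p_i^{-1/2}\Sigma o_i,\qquad d_i:=-p_i^{-1/2}\Xi o_i,\qquad
 g_i:=2\Lambda^\circ T_i-d_i,
\]
and put $T_i:=0$ for $i>k$. Then
\[
 M(T)=B-\delta B_j,\qquad
 \sum_{i\le k}p_ig_ig_i^\top=(2\Lambda^\circ\Sigma+\Xi)^2.
\]
The $a$th diagonal entry of $2\Lambda^\circ\Sigma+\Xi$ is $t\sigma_a+\xi_a\ge\gamma_{j+1-a}$ for $a\le j$, and is $\mu'\sigma_a\ge\gamma_a$ for $a>j$. Hence every family with $\nabla f_i(0)=g_i$ for $i\le k$ satisfies \eqref{eq:gradients}. Since $\|d_i\|\le\mu\|T_i\|$, there is a symmetric $H_i$ with $H_iT_i=d_i$ and $\|H_i\|_{\rm op}\le\mu$. One can take a scalar multiple of a reflection or of the identity.

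\emph{The base family.}
Let $r_0:=(2b/\min_ip_i)^{1/2}$. Fix an even, twice continuously differentiable $\varphi:\R\to\R$ with $\varphi(0)=0$ and $0\le\varphi''\le1$, such that $\varphi''=1$ on $[-r_0,r_0]$ and $\varphi''=0$ outside $[-2r_0,2r_0]$. For a symmetric matrix with spectral decomposition $H=\sum_a\lambda_av_av_a^\top$, put
\[
 \varphi_H(c):=\sum_a\lambda_a\varphi(v_a^\top c).
\]
Then $\varphi_H(c)=\frac12c^\top Hc$ for $\|c\|\le r_0$. Everywhere, $\|\nabla^2\varphi_H\|_{\rm op}\le\|H\|_{\rm op}$ and $\|\nabla\varphi_H\|\le2\sqrt k\,r_0\|H\|_{\rm op}$. Define
\[
 f_i(c):=g_i^\top c+\varphi_{H_i}(c)\quad(i\le k),\qquad
 f_i(c):=\varphi_{\mu P}(c)\quad(i>k).
\]
All Hessians have norm at most $\mu$, and $2\Lambda^\circ\succeq\mu I_k$, so every $\psi_{i,\Lambda^\circ}$ is concave. Moreover $\|T_i\|<r_0$ and $\nabla f_i(T_i)=2\Lambda^\circ T_i$ for every $i$. Thus $T_i$ maximizes $\psi_{i,\Lambda^\circ}$, and
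\[
 R(f)\le\cD(\Lambda^\circ)=J(T)+\tfrac12\mu\delta\tr B_j=:R^\circ.
\]
For any $i>k$, replace $T_i=0$ by a law supported in the ball of radius $r_0$ with second moment $\delta B_j/p_i$. Call the resulting response a \emph{completion} at $i$. Completions exist, are feasible, and have expected loss $R^\circ$. Therefore $R(f)=R^\circ$.

\emph{Hidden bumps.}
Fix $i>k$ and put $h_i:=6\sqrt{\eps/(p_i\delta L)}$. In the ball of radius $\sigma_j\sqrt{\delta/p_i}$ in the range of $P$, take a maximal set $\mathcal Y_i$ with pairwise distances greater than $2h_i$. The closed balls of radius $2h_i$ around its points cover that ball. Comparing $j$-dimensional volumes gives
\[
 |\mathcal Y_i|\ge\Bigl(\frac{\sigma_j\sqrt{\delta/p_i}}{2h_i}\Bigr)^j
 =\Bigl(\frac{\delta^2L\sigma_j^2}{144\,\eps}\Bigr)^{j/2}.
\]
For $y\in\mathcal Y_i$, obtain $f^{i,y}$ from $f$ by adding to $f_i$ the function
\[
 \beta_{i,y}(c):=\frac{6\eps}{p_i}\Bigl(1-\frac{\|c-y\|^2}{h_i^2}\Bigr)_+^3.
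\]
For fixed $i$, the supports of these bumps are disjoint closed balls.

The function $(1-\|x\|^2)_+^3$ is twice continuously differentiable. For $s=\|x\|^2\le1$, its Hessian has tangential eigenvalue $-6(1-s)^2$ and radial eigenvalue $6(1-s)(5s-1)$, both in $[-6,6]$. Hence
\[
 \|\nabla^2\beta_{i,y}\|_{\rm op}\le\frac{36\eps}{p_ih_i^2}=\delta L,\qquad
 \|\nabla\beta_{i,y}\|\le\delta Lh_i\le Lr_0,
\]
where the last inequality uses the restriction on $\eps$. Since $\mu+\delta L=L$, the families $f$ and $f^{i,y}$ lie in $\mathcal F^{\rm M}$ whenever
\[
 K\ge K_0:=\max_{i\le k}\|g_i\|+(2\sqrt k+1)Lr_0.
\]
Since $yy^\top\preceq\delta B_j/p_i$, there is a completion at $i$ that gives $y$ probability at least $1/2$. For the other half, use a law with second moment $2\delta B_j/p_i-yy^\top$ on a sphere of radius at most $r_0$. The bump is nonnegative, so
\begin{equation}\label{eq:separation}
 R(f^{i,y})\ge R^\circ+3\eps.
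\end{equation}

\emph{Counting queries.}
Run the algorithm on $f$ and on $f^{i,y}$ with the same random seed. The two runs coincide unless the run on $f$ queries atom $i$ in the support of $\beta_{i,y}$.

For task (i), both runs succeed with probability at least $1/3$, and then their outputs differ by \eqref{eq:separation}. Thus the run on $f$ queries each support with probability at least $1/3$. It makes at least $|\mathcal Y_i|/3$ queries to atom $i$ in expectation.

For task (ii), a feasible $q$ has expected loss at most $R^\circ+6\eps\,q_i(\operatorname{supp}\beta_{i,y})$ under $f^{i,y}$. By \eqref{eq:separation}, success requires $q_i(\operatorname{supp}\beta_{i,y})\ge1/3$. So, with probability at least $2/3$, the run on $f$ either queries this support or returns a law $q_i$ that gives it mass at least $1/3$. In any one run, the latter holds for at most three points $y\in\mathcal Y_i$. The expected number of queries to atom $i$ is therefore at least $\frac23|\mathcal Y_i|-3$.

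Summing over $i>k$ proves the bound for both tasks.
\end{proof}

\begin{remark}[Sharpness of the a priori condition]\label{rem:sharp}
The base family satisfies
\[
 \Phi^\star(f)-R(f)\ge\cL(T,\tfrac L2I_k)-R^\circ=\tfrac12\delta^2L\tr B_j>0.
\]
Thus, for every $L>L_1$ and $N>k$, there is an instance on which the interval of \cite{zwx} with correction $\frac L2I_k$ does not close. By Theorem~\ref{thm:certificate}, no deterministic algorithm relying only on \eqref{eq:smooth} and \eqref{eq:gradients} can close it. Some growth information, such as \eqref{eq:lipschitz}, is therefore needed above the first threshold.
\end{remark}

\section{Wasserstein Budgets}\label{sec:wasserstein}

Under the Wasserstein budget all eigenvalues of the multiplier coincide, and there is only one threshold. Fix $\bar\gamma>0$, and let $\mathcal F^{\rm W}$ be the class of families satisfying \eqref{eq:smooth}, \eqref{eq:lipschitz}, and $\tr G\ge\bar\gamma^2$. Put
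\[
 L_{\rm W}:=\frac{\bar\gamma}{2\rho}.
\]
If $L<L_{\rm W}$, the multiplier margin is at least $L_{\rm W}-L$ by \cite[Remark~5.5]{zwx}. With stepsize $1/(2L)$, the $n$th interval of \cite{zwx} then has width
\begin{equation}\label{eq:w-rate}
 O\Bigl(\bigl(1+\tfrac{L_{\rm W}-L}{2L}\bigr)^{-n}\Bigr),
\end{equation}
uniformly over $\mathcal F^{\rm W}$, by \cite[Corollary~5.4]{zwx}. The next theorem shows that the constant $2$ in this condition cannot be improved by any algorithm.

\begin{theorem}[Lower bound under Wasserstein budgets]\label{thm:w-lower}
Let $N\ge2$, and let $\delta\in(0,1)$ satisfy $(1-\delta)^2L\ge L_{\rm W}$. There is a finite $K_0$, independent of $\eps$, such that the following holds for all $K\ge K_0$ and $0<\eps\le\delta^2L\rho^2/144$. Suppose that a randomized algorithm solves task (i) or task (ii) of Theorem~\ref{thm:moment-lower} for $R^{\rm W}$ with probability at least $2/3$ on every family in $\mathcal F^{\rm W}$. On some such family, its expected number of queries is at least
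\[
 (N-1)\left[\frac13\Bigl(\frac{\delta^2L\rho^2}{144\,\eps}\Bigr)^{k/2}-3\right].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:w-lower}]
Keep $\mu$, $r_0$, $\varphi_H$, $h_i$, and $\beta_{i,y}$ from the preceding proof, now with $b=\rho^2$. Choose $T_1$ with $p_1\|T_1\|^2=(1-\delta)\rho^2$, put $T_i:=0$ for $i>1$, and define
\[
 f_1(c):=2\mu T_1^\top c+\varphi_{-\mu I_k}(c),\qquad
 f_i(c):=\varphi_{\mu I_k}(c)\quad(i>1).
\]
Then $\sqrt{p_1}\|\nabla f_1(0)\|=2\mu\rho\sqrt{1-\delta}\ge\bar\gamma$. At the multiplier $\frac\mu2I_k$, every priced loss is concave and stationary at $T_i$. Hence
\[
 R(f)\le J(T)+\tfrac12\mu\delta\rho^2=:R^\circ.
\]

Fix $i>1$ and a point $y\in\R^k$ with $\|y\|\le\rho\sqrt{\delta/p_i}$. Replace $T_i$ by the law that gives probability $1/2$ to $y$ and probability $1/2$ to a point of squared norm $2\delta\rho^2/p_i-\|y\|^2$. This response is feasible and has expected loss $R^\circ$. Adding $\beta_{i,y}$ to $f_i$ raises its expected loss by at least $3\eps$. Thus $R(f)=R^\circ$ and \eqref{eq:separation} holds.

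The ball of admissible centers $y$ contains at least $(\delta^2L\rho^2/(144\eps))^{k/2}$ points with pairwise distances greater than $2h_i$. By the same derivative bounds as before, all the families lie in $\mathcal F^{\rm W}$ for $K\ge K_0:=2\mu\|T_1\|+(2\sqrt k+1)Lr_0$. The query count in the proof of Theorem~\ref{thm:moment-lower} now applies to each atom $i>1$.
\end{proof}

\begin{remark}[Exponential separation between the budgets]
In Example~\ref{ex:isotropic}, let $k\ge9$ and $\sigma=\gamma/(3L)$. For $j=\lfloor k/9\rfloor$ we have $L_j\le3L/4$, so Theorem~\ref{thm:moment-lower} applies with $\delta=1/8$. Estimating $R^{\rm M}$ to accuracy $L\sigma^2/192^2$ therefore takes at least $2^{\lfloor k/9\rfloor}/3-3$ queries. For the same losses and the larger ambiguity set given by $\rho^2=k\sigma^2$, we may take $L_{\rm W}=3L/2$. The width in \eqref{eq:w-rate} then decays as $(4/5)^n$ in every dimension.
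\end{remark}

\section{Worst-Case Generation}\label{sec:generation}

This section matches the exponents in the lower bounds. It covers both budgets and assumes \eqref{eq:smooth} and \eqref{eq:lipschitz}. After $N$ queries we may subtract constants so that $f_i(0)=0$ for all $i$. Put
\[
 \bar R_0:=Lb+\frac{K^2}{4L}.
\]
Since $f_i(c)\le K\|c\|$,
\begin{equation}\label{eq:initial}
 \cD(LI_k)\le\bar R_0,\qquad
 J(q)\le K\sqrt b\le\bar R_0\quad\text{for every feasible }q.
\end{equation}
For a tolerance $0<\tau\le L$, write
\[
 \chi:=\log\Bigl(2+\frac{\bar R_0}{\tau\sigma_k^2}\Bigr).
\]
In the two lemmas and the theorem below, the constants in $O(\cdot)$ are absolute.

We use two classical facts. A halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume \cite{grunbaum}. Consequently, let a concave function have oscillation at most $\omega$ on an $n$-dimensional convex body. The center-of-gravity method finds a point within $\eta$ of its maximum using $O(n\log(2+\omega/\eta))$ value and gradient queries \cite[Theorem~2.1]{bubeck}.

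\subsection{Pricing and partial curvature correction}

We first maximize a priced loss that may fail to be concave in $j$ directions. The relevant perturbations can have norm of order $K/\tau$, so a uniform grid would give the wrong exponent. We use a grid whose spacing grows with the distance from the origin, and absorb its error by raising the multiplier slightly.

\begin{lemma}[Approximate pricing]\label{lem:pricing}
Let $\Lambda\succeq0$ have at most $j$ eigenvalues below $L/2$, and suppose that $\tr(\Lambda B)\le6\bar R_0$. With $O(Nk(50L/\tau)^{j/2}\chi^2)$ queries, one can find queried points $T_1,\dots,T_N$ of norm at most $K/\tau$ such that
\[
 \cL(T,\Lambda)\ge\cD(\Lambda+\tau I_k)-3\tau b.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pricing}]
Let $E$ be the span of the eigenvectors of $\Lambda$ with eigenvalues below $L/2$. Put $r_\tau:=K/(2\tau)$ and $\theta:=\sqrt{\tau/(2L)}$. Divide the ball of radius $r_\tau$ in $E$ into the part with $\|y\|\le\sqrt b$, indexed by $m=0$, and the parts with $2^{m-1}\sqrt b<\|y\|\le2^m\sqrt b$ for $m\ge1$. By \eqref{eq:initial}, $O(\chi)$ parts are nonempty.

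In part $m$, take a maximal set with pairwise distances greater than $\theta2^{m-1}\sqrt b$. By volume comparison it has at most $(1+4/\theta)^j\le(50L/\tau)^{j/2}$ points. Let $\mathcal N$ be the union of these sets. For every $y^*\in E$ with $\|y^*\|\le r_\tau$, there is $y\in\mathcal N$ with
\begin{equation}\label{eq:net}
 2L\|y-y^*\|^2\le\tau(b+\|y\|^2).
\end{equation}

For each $i$ and $y\in\mathcal N$, the function $z\mapsto\psi_{i,\Lambda}(y+z)$ is concave on $E^\perp$. On the ball of radius $r_\tau$ in $E^\perp$, its oscillation is at most $2Kr_\tau+\|\Lambda\|_{\rm op}r_\tau^2$, and $\|\Lambda\|_{\rm op}\le6\bar R_0/\sigma_k^2$. Hence $O(k\chi)$ queries maximize it over this ball to accuracy $\tau b$. Let $T_i$ be the best point found over all $y\in\mathcal N$. Then $\|T_i\|\le2r_\tau$, and the number of queries is as claimed.

Let $c^*$ maximize $\psi_{i,\Lambda+\tau I_k}$. A maximizer exists by \eqref{eq:lipschitz}, and the equation $2(\Lambda+\tau I_k)c^*=\nabla f_i(c^*)$ gives $\|c^*\|\le r_\tau$. Write $c^*=y^*+z^*$ with $y^*\in E$ and $z^*\in E^\perp$, and choose $y$ as in \eqref{eq:net}. Along $E$, the Hessian of $\psi_{i,\Lambda+\tau I_k}$ is bounded below by $-(2L+2\tau)\ge-4L$. Its gradient vanishes at $c^*$, so
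\begin{align*}
 \psi_{i,\Lambda}(y+z^*)
 &=\psi_{i,\Lambda+\tau I_k}(y+z^*)+\tau\|y+z^*\|^2\\
 &\ge\psi_{i,\Lambda+\tau I_k}(c^*)-2L\|y-y^*\|^2+\tau\|y\|^2
 \ge\sup_c\psi_{i,\Lambda+\tau I_k}(c)-\tau b.
\end{align*}
Therefore $\psi_{i,\Lambda}(T_i)\ge\sup_c\psi_{i,\Lambda+\tau I_k}(c)-2\tau b$. Average over $i$ and add $\tr(\Lambda B)=\tr[(\Lambda+\tau I_k)B]-\tau b$ to obtain the claim.
\end{proof}

We next solve the corrected problem for a correction $\Omega$ that need not make the losses concave.

\begin{lemma}[Partially corrected problem]\label{lem:corrected}
Let $\Omega\in\cC$ have at most $j$ eigenvalues below $L/2$, and suppose that $\tr(\Omega B)\le2\bar R_0$. With $O(Nk^3(50L/\tau)^{j/2}\chi^3)$ queries, one can find a feasible response $q$ supported on queried points and a multiplier $\Lambda\in\Omega+\cC$ such that
\begin{equation}\label{eq:pair}
 \cD(\Lambda)\le\cL(q,\Omega)+4\tau b.
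\end{equation}
In particular, $e(q,\Lambda)\le4\tau b$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:corrected}]
The set $\mathcal B:=\{\Theta\in\cC:\tr(\Theta B)\le4\bar R_0\}$ is a convex body in the span of $\cC$, whose dimension is at most $k^2$. We cut it repeatedly. At step $s$, let $\Theta_s$ be the centroid of the remaining body. Since $\Omega+\Theta_s\succeq\Omega$, Lemma~\ref{lem:pricing} applies at $\Omega+\Theta_s$ and returns a response $T^s$. Define the affine function
\[
 a_s(\Theta):=\cL(T^s,\Omega+\Theta),
\]
and discard the points with $a_s(\Theta)>a_s(\Theta_s)$. If $a_s$ is constant on $\mathcal B$, stop.

Let $u:=\min_sa_s(\Theta_s)$, attained at $s_*$, and put $\Lambda:=\Omega+\Theta_{s_*}+\tau I_k$. Lemma~\ref{lem:pricing} gives
\begin{equation}\label{eq:record}
 0\le\cD(\Lambda)\le u+3\tau b.
\end{equation}
We claim that after $O(k^2\chi)$ steps,
\begin{equation}\label{eq:model}
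 \max_sa_s(\Theta)\ge u-\tau b\qquad\text{for all }\Theta\in\mathcal B.
\end{equation}
This is immediate if some $a_s$ is constant. Otherwise, note that every $a_s$ is at most $Z:=K^2/\tau+6\bar R_0$ on $\mathcal B$. Put $\alpha:=\tau b/(Z+4\tau b)$, so that $\log(1/\alpha)=O(\chi)$. After $O(k^2\chi)$ steps, the remaining body has smaller volume than $\alpha\mathcal B$. Hence, for each $\Theta\in\mathcal B$, some point $(1-\alpha)\Theta+\alpha\Theta'$ with $\Theta'\in\mathcal B$ was discarded at some step $s$. For this $s$ we have $(1-\alpha)a_s(\Theta)+\alpha Z>u$. Since $u\ge-3\tau b$ by \eqref{eq:record},
\[
 a_s(\Theta)>u-\frac\alpha{1-\alpha}(Z-u)\ge u-\tau b.
\]
This proves \eqref{eq:model}.

By the minimax theorem, some mixture $\bar q$ of the responses $T^s$ satisfies
\[
 \cL(\bar q,\Omega+\Theta)\ge u-\tau b\qquad\text{for all }\Theta\in\mathcal B.
\]
Finding it requires no further queries. Let $v\ge0$ be its relative budget violation. Thus $v=(\lambda_{\max}(B^{-1/2}M(\bar q)B^{-1/2})-1)_+$ under the moment budget, and $v=(\tr M(\bar q)/b-1)_+$ under the Wasserstein budget. The minimum of $\tr[\Theta(B-M(\bar q))]$ over $\mathcal B$ is $-4\bar R_0v$, so
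\[
 \cL(\bar q,\Omega)\ge u-\tau b+4\bar R_0v.
\]
Let $q$ be the mixture of $\bar q$ and the zero response with weights $1/(1+v)$ and $v/(1+v)$. Then $q$ is feasible. Since $\cL(0,\Omega)\ge0$,
\[
 \cL(q,\Omega)\ge\frac{u-\tau b+4\bar R_0v}{1+v}\ge\min\{u-\tau b,\,4\bar R_0\}.
\]
By \eqref{eq:initial}, $\cL(q,\Omega)\le J(q)+\tr(\Omega B)\le3\bar R_0$. The minimum must therefore equal $u-\tau b$, and \eqref{eq:record} gives \eqref{eq:pair}. Finally, $q$ is feasible and $\Lambda-\Omega\in\cC$, so $\cL(q,\Lambda)\ge\cL(q,\Omega)$. This gives the bound on $e(q,\Lambda)$.
\end{proof}

\subsection{Repeated correction and optimal exponents}

Lemma~\ref{lem:corrected} returns a feasible response with a small priced response error, which is the hypothesis of Lemma~\ref{lem:spectrum}. If $L<L_{j+1}$, all but $j$ eigenvalues of the returned multiplier then exceed $L/2$ by a fixed factor. We can shrink that multiplier by this factor and use it as the next correction.

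\begin{algorithm}[H]
\caption{Repeated curvature correction}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} accuracy $\eps>0$ and margin $\delta\in(0,1/2]$.
\State Set $\tau:=\delta\eps/(8b)$, $n_*:=\lceil\delta^{-1}\log(2\bar R_0/\eps)\rceil$, $\Lambda_0:=LI_k$, and $q^0:=0$.
\For{$n=0,\dots,n_*-1$}
 \State Set $\Omega_n:=(1-\delta)\Lambda_n$.
 \State Apply Lemma~\ref{lem:corrected} to $\Omega_n$ to obtain $(q^{n+1},\Lambda_{n+1})$.
 \State Set $\bar R_{n+1}:=\cL(q^{n+1},\Omega_n)+4\tau b$.
\EndFor
\State \Return a maximizer $\hat q$ of $J$ among $q^0,\dots,q^{n_*}$, and the interval $[J(\hat q),\bar R_{n_*}]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Query complexity of repeated correction]\label{thm:upper}
Assume \eqref{eq:smooth} and \eqref{eq:lipschitz}, and let $\delta\in(0,1/2]$ and $0<\eps\le\delta Lb/2$. Under the moment budget, assume also \eqref{eq:gradients}, and let $0\le j\le k$ satisfy $L\le(1-\delta)L_{j+1}$. Under the Wasserstein budget, let $j=k$. Then Algorithm~\ref{alg:main} returns a feasible response with
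\[
 J(\hat q)\le R\le\bar R_{n_*}\le J(\hat q)+\eps,
\]
and the number of queries is
\[
 O\left(\frac{Nk^3}{\delta}\Bigl(\frac{400Lb}{\delta\eps}\Bigr)^{j/2}
 \log^4\frac{\bar R_0\,b}{\delta\eps\sigma_k^2}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The choice of $\tau$ gives $\tau\le L$ and $4\tau b=\delta\eps/2\le\delta^2Lb/4$. We show by induction that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Lambda_n\in\cC$ and $\cD(\Lambda_n)\le\bar R_n\le2\bar R_0$;
\item $(1-\delta)\Lambda_n$ has at most $j$ eigenvalues below $L/2$.
\end{enumerate}
Both hold for $n=0$, by \eqref{eq:initial} and $\delta\le1/2$.

Suppose that they hold for $n$. Then $\tr(\Omega_nB)\le\cL(0,\Lambda_n)\le\cD(\Lambda_n)\le2\bar R_0$, so Lemma~\ref{lem:corrected} applies. It gives $\Lambda_{n+1}\in\cC$ and $\cD(\Lambda_{n+1})\le\bar R_{n+1}$. Since the Lagrangian is affine in the multiplier,
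\[
 \cL(q^{n+1},\Omega_n)=\delta J(q^{n+1})+(1-\delta)\cL(q^{n+1},\Lambda_n).
\]
The last Lagrangian is at most $\cD(\Lambda_n)\le\bar R_n$. Hence
\begin{equation}\label{eq:recursion}
 \bar R_{n+1}\le(1-\delta)\bar R_n+\delta\bigl(J(q^{n+1})+\eps/2\bigr).
\end{equation}
By \eqref{eq:initial} and $\eps\le\bar R_0$, the right-hand side is at most $2\bar R_0$. This proves (a).

Statement (b) is trivial for $j=k$. For $j<k$, put $t:=L/(1-\delta)$, so that $L<t\le L_{j+1}$. By Lemma~\ref{lem:corrected},
\[
 e(q^{n+1},\Lambda_{n+1})\le\frac{\delta^2Lb}4<\frac{\delta^2tb}4=\frac{(t-L)^2b}{4t}.
\]
Lemma~\ref{lem:spectrum} with $m=j+1$ shows that $2\Lambda_{n+1}$ has at most $j$ eigenvalues in $[0,t]$. This proves (b).

Weak duality and (a) give $J(\hat q)\le R\le\bar R_{n_*}$. In \eqref{eq:recursion}, bound $J(q^{n+1})$ by $J(\hat q)$ and iterate. Since $J(\hat q)\ge J(0)=0$,
\[
 \bar R_{n_*}-J(\hat q)-\eps/2\le(1-\delta)^{n_*}\bar R_0\le\eps/2.
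\]
Finally, $n_*=O(\chi/\delta)$ and $50L/\tau=400Lb/(\delta\eps)$. Multiplying $n_*$ by the cost in Lemma~\ref{lem:corrected} gives the query bound.
\end{proof}

Let $\mathsf Q^{\rm M}(\eps)$ be the infimum of the worst-case expected number of queries over randomized algorithms that estimate $R^{\rm M}$ to within $\eps$ with probability at least $2/3$ on every family in $\mathcal F^{\rm M}$. Define $\mathsf Q^{\rm W}(\eps)$ in the same way from $R^{\rm W}$ and $\mathcal F^{\rm W}$.

\begin{corollary}[Optimal query exponents]\label{cor:exponents}
Fix the masses, the budget, the gradient bounds, and $L$. Then fix a sufficiently large $K$. There are constants $\kappa_1,\kappa_2>0$ such that the following hold for all sufficiently small $\eps$.
\begin{enumerate}[label=(\roman*)]
\item Let $N>k$. If $L<L_1$, then $\mathsf Q^{\rm M}(\eps)\le\kappa_2\log(1/\eps)$. If $L_j<L<L_{j+1}$ for some $1\le j\le k$, then
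\[
 \kappa_1\eps^{-j/2}\le\mathsf Q^{\rm M}(\eps)\le\kappa_2\,\eps^{-j/2}\log^4(1/\eps).
\]
\item Let $N\ge2$. If $L<L_{\rm W}$, then $\mathsf Q^{\rm W}(\eps)\le\kappa_2\log(1/\eps)$. If $L>L_{\rm W}$, then
\[
 \kappa_1\eps^{-k/2}\le\mathsf Q^{\rm W}(\eps)\le\kappa_2\,\eps^{-k/2}\log^4(1/\eps).
\]
\end{enumerate}
The same bounds hold for generating a feasible $\eps$-optimal response. The upper bounds are attained by deterministic algorithms that certify their accuracy.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
The logarithmic bounds follow from Corollary~\ref{cor:apriori} and \eqref{eq:w-rate}. In the other cases, the strict inequalities allow a fixed small $\delta>0$ that satisfies the hypotheses of Theorem~\ref{thm:upper} and of Theorem~\ref{thm:moment-lower} or~\ref{thm:w-lower}. These theorems give the two bounds for $K\ge K_0$.
\end{proof}

\section{Closing Remarks}

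We examined how far the worst-case generation results of Zhu, Wu, and Xie can be extended. Under a Hessian bound alone, their upper certificate cannot be lowered on any instance by a deterministic algorithm with finitely many queries. For the Lipschitz classes of Corollary~\ref{cor:exponents}, their Wasserstein radius is the boundary of logarithmic query complexity, and $L(\sigma_1+\sqrt{\tr B})=\gamma_1$ is the corresponding boundary for moment budgets. Past these boundaries the two budgets behave differently. The Wasserstein problem becomes as hard as global optimization in dimension $k$ at once, whereas the moment problem gains one dimension at each critical curvature.

We have not determined the exponents at the thresholds themselves or the exact logarithmic factors. The upper and lower bounds also differ in their dependence on $\delta$, $k$, and the spectrum of $B$.

\begin{thebibliography}{99}
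\small

\bibitem{zwx}
L.~Zhu, D.~Wu, and Y.~Xie.
Distributionally robust risk evaluation with low-rank perturbations.
arXiv:2611.17447, 2026.

\bibitem{delage}
E.~Delage and Y.~Ye.
Distributionally robust optimization under moment uncertainty with application to data-driven problems.
\emph{Operations Research}, 58(3):595--612, 2010.

\bibitem{mohajerin}
P.~Mohajerin Esfahani and D.~Kuhn.
Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations.
\emph{Mathematical Programming}, 171:115--166, 2018.

\bibitem{sinha}
A.~Sinha, H.~Namkoong, and J.~Duchi.
Certifying some distributional robustness with principled adversarial training.
In \emph{International Conference on Learning Representations}, 2018.

\bibitem{blanchet}
J.~Blanchet, K.~Murthy, and F.~Zhang.
Optimal transport-based distributionally robust optimization: Structural properties and iterative schemes.
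\emph{Mathematics of Operations Research}, 47(2):1500--1529, 2022.

\bibitem{polyak}
B.~T. Polyak.
Convexity of nonlinear image of a small ball with applications to optimization.
\emph{Set-Valued Analysis}, 9:159--168, 2001.

\bibitem{ny}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{novak}
E.~Novak.
\emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}.
Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{su}
H.~Su, L.~Zhang, and J.~Zhao.
First-order optimization under uniform nondegeneracy: Geometry, computation, and information.
arXiv:2609.06946, 2026.

\bibitem{vavasis}
S.~A. Vavasis.
Approximation algorithms for indefinite quadratic programming.
\emph{Mathematical Programming}, 57:279--311, 1992.

\bibitem{boxstep}
R.~E. Marsten, W.~W. Hogan, and J.~W. Blankenship.
The boxstep method for large-scale optimization.
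\emph{Operations Research}, 23(3):389--405, 1975.

\bibitem{nor}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum.
Accuracy certificates for computational problems with convex structure.
\emph{Mathematics of Operations Research}, 35(1):52--78, 2010.

\bibitem{mirsky}
L.~Mirsky.
Symmetric gauge functions and unitarily invariant norms.
\emph{Quarterly Journal of Mathematics}, 11:50--59, 1960.

\bibitem{grunbaum}
B.~Gr\"unbaum.
Partitions of mass-distributions and of convex bodies by hyperplanes.
\emph{Pacific Journal of Mathematics}, 10(4):1257--1261, 1960.

\bibitem{bubeck}
S.~Bubeck.
Convex optimization: Algorithms and complexity.
\emph{Foundations and Trends in Machine Learning}, 8(3--4):231--357, 2015.

\end{thebibliography}
\end{document}
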